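\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{Some-Pairs Lower Bounds by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\begin{document}
\maketitle

\begin{abstract}
A some-pairs problem asks a MapReduce algorithm to bring together $m$ specified pairs of inputs, drawn from two sets of $n$ inputs each. A reducer may receive at most $q\le n$ inputs from each set. Ullman and Ullman showed that the worst-case replication rate is at least a constant times the smaller of $n/q$ and $m/(n\log_2(en/q))$. They used Chernoff bounds and a case analysis to control the expansion of a random graph. We prove their theorem, which concerns reducers filled to capacity, by a single count that also gives better constants. We then apply the same count to reducers that need not be full.
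\end{abstract}

\section{Introduction}
\label{intro-sect}
In the model of \cite{ADSU}, a one-round MapReduce algorithm is a {\em mapping schema}. It distributes copies of the inputs among reducers of bounded size, in such a way that each output can be computed at a single reducer. Its cost is the {\em replication rate}, the number of copies sent per input. Ullman and Ullman \cite{UU} asked how large this cost can be when every output depends on two inputs, as happens in similarity joins and in the theta-joins of \cite{OR11}. Here we give a simpler proof of their lower bound.

\subsection{Some-Pairs Problems as Covering Problems}
\label{model-subsect}
Throughout, $n$, $m$, and $q$ are integers with $1\le q\le n$ and $1\le m\le n^2$, and $X$ and $Y$ are disjoint sets of $n$ {\em inputs} each. A {\em some-pairs problem} is a set $E\subseteq X\times Y$ of exactly $m$ pairs, called its {\em outputs}.

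A {\em reducer} consists of sets $S\subseteq X$ and $T\subseteq Y$, each of size at most $q$. It {\em covers} the pairs in $S\times T$, whether or not they are outputs, and its {\em load} is $|S|+|T|$. A {\em mapping schema} is a finite list of reducers. It {\em solves} $E$ if each output is covered by some reducer, and its {\em replication rate} is its total load divided by $2n$. A reducer is {\em complete} if $|S|=|T|=q$, and a schema is complete if all its reducers are.

The main theorem of \cite{UU} (Theorem~3.8 there) says that there is a problem for which every complete schema has replication rate at least
\begin{equation}
\label{uu-eq}
\min\left(\frac{n}{3q},\ \frac{m}{n}\cdot\frac{1}{6\log_2(en/q)}\right).
\end{equation}
Theorem~\ref{complete-th} below is this statement with both constants, 3 and 6, lowered to 2.

\subsection{Counting in Place of Expansion}
\label{idea-subsect}
The proof in \cite{UU} follows the recipe of \cite{ADSU}, which is to limit the number of outputs that any one reducer can cover. That requires a graph with strong expansion. The graph is drawn at random, and its expansion is checked with two forms of the Chernoff bound, a union bound, and separate calculations for $q\le n^2/m$ and for $q\ge n^2\log_e(en/q)/m$.

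We never ask how many outputs a reducer covers. We use only that a complete reducer covers $q^2$ {\em pairs}. A cheap schema therefore covers at most half of $X\times Y$, and so it handles at most a fraction $2^{-m}$ of the ways to choose $m$ pairs. There are too few cheap schemas to handle them all. This argument needs no expansion and no tail bound, and one calculation serves for all $q$, including the values between the two ranges above.

The counting principle is old. It is the one by which Carter, Floyd, Gill, Markowsky, and Wegman \cite{Carter} bound the space needed to store a set when false positives are allowed; see also \cite{BM}. Related counts give lower bounds for covering graphs by complete bipartite subgraphs; see \cite{Lupanov} and \cite[Section~2.2]{KPSS}. Our contribution is to notice that the principle gives the theorem of \cite{UU} directly, because a schema is a short description of a superset of the outputs. We know of no earlier proof of the theorem along these lines. No result of the cited papers is assumed below.

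\section{Upper Bounds on Replication Rate}
\label{upper-sect}
The two terms of (\ref{uu-eq}) correspond to two algorithms from \cite{UU}, which we recall only for comparison. Algorithm~A cuts each of $X$ and $Y$ into $\lceil n/q\rceil$ groups of size at most $q$, and gives a reducer to each combination of an $X$-group and a $Y$-group. Its replication rate is $\lceil n/q\rceil$. Algorithm~B gives each output a reducer of load 2, so its replication rate is $m/n$.

\section{A Lower Bound by Counting}
\label{lower-sect}
The only estimate we need is the standard one for the number of subsets of size at most $q$ in a set of size $n$. Since $q/n\le1$, the binomial theorem gives
$$
\left(\frac qn\right)^q\sum_{i=0}^q\binom ni\le\left(1+\frac qn\right)^n\le e^q .
$$
Thus there are at most $(en/q)^q$ choices for each of $S$ and $T$, and at most $(en/q)^{2q}$ possible reducers, complete or not.

\subsection{Complete Reducers}
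\label{complete-subsect}

\begin{theorem}
\label{complete-th}
For all $1\le q\le n$ and $1\le m\le n^2$, there is a some-pairs problem with $m$ outputs such that every complete mapping schema solving it has replication rate at least
$$
\min\left(\frac{n}{2q},\ \frac{m}{n}\cdot\frac{1}{2\log_2(en/q)}\right).
$$
\end{theorem}

\begin{proof}
Among the problems with $m$ outputs, take one that requires the most complete reducers, say $p$. Its best complete schema has replication rate $r=pq/n$.

There are $n^{2m}$ sequences of $m$ pairs from $X\times Y$, with repetitions allowed. Each lies within some problem with $m$ outputs, so each is covered by some list of exactly $p$ complete reducers. There are at most $(en/q)^{2qp}$ such lists. One list covers at most $pq^2$ pairs, and hence at most $(pq^2)^m$ sequences. Therefore $n^{2m}\le(en/q)^{2qp}(pq^2)^m$. Substituting $pq=rn$, we get
$$
\left(\frac{n}{rq}\right)^m\le\left(\frac{en}{q}\right)^{2rn}.
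$$
If $r<n/(2q)$, then the left side exceeds $2^m$, and taking logarithms gives $m<2rn\log_2(en/q)$.
\end{proof}

That completes the proof of (\ref{uu-eq}). The discussion in \cite{UU} makes two assumptions of nontriviality that we did not use: that $q<n/2$, and that every input is {\em needed}, meaning that it belongs to an output. The second forces $m\ge n$. If we want the hard problem to satisfy it, we can arrange that at no cost.

\begin{lemma}
\label{needed-lemma}
Let $E$ be a problem with $m\ge n$ outputs. Then there is a problem with $m$ outputs that needs every input and whose minimum replication rate is at least that of $E$. This holds both for complete schemas and for arbitrary schemas.
\end{lemma}

\begin{proof}
Suppose $E$ does not need $x\in X$. Since $m\ge n$, some $x'\in X$ belongs to at least two outputs. Replace one of them, $(x',y)$, by $(x,y)$. The new problem has one fewer unneeded input. Any schema solving it has a reducer containing $x$ and $y$; if that reducer lacks $x'$, put $x'$ there in place of $x$. The result solves $E$ with sets $S$ and $T$ of unchanged sizes, so the new problem is no easier than $E$. Repeat this step, and treat $Y$ in the same way.
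\end{proof}

\subsection{Arbitrary Reducers}
\label{arbitrary-subsect}
In \cite[Lemma~3.1]{UU}, an arbitrary schema is made complete by merging small reducers and then filling all the reducers, at a cost of a factor of 6. We borrow the merging step, but our count has no use for the filling. As a result, (\ref{uu-eq}) itself holds for all schemas.

\begin{theorem}
\label{arbitrary-th}
For all $1\le q\le n$ and $1\le m\le n^2$, there is a some-pairs problem with $m$ outputs such that every mapping schema solving it has replication rate at least
$$
\min\left(\frac{n}{3q},\ \frac{m}{n}\cdot\frac{1}{6\log_2(en/q)}\right).
$$
\end{theorem}

\begin{proof}
Among the problems with $m$ outputs, take one whose minimum replication rate $r$ is largest. If $m<n$, a problem consisting of $m$ disjoint pairs shows that $r\ge m/n$, which suffices. So let $m\ge n$. Then some problem needs every input, and hence $r\ge1$.

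Every sequence of $m$ pairs is covered by a schema of total load at most $2rn$. While that schema has two reducers whose loads sum to at most $q$, replace them by their union. This step loses no covered pair and does not increase the total load. If $p\ge2$ reducers remain, then any two have combined load above $q$, so the average load exceeds $q/2$ and $p\le4rn/q$. The last inequality also holds if $p=1$, since $r\ge1$. Add empty reducers until there are exactly $\lfloor4rn/q\rfloor$.

At most $(en/q)^{8rn}$ lists can arise in this way. Each has total load at most $2rn$, and so covers at most $rnq$ pairs, because $|S|\,|T|\le q(|S|+|T|)/2$. Counting sequences as before gives $n^{2m}\le(en/q)^{8rn}(rnq)^m$, that is,
\begin{equation}
\label{count-eq}
r\ge\frac mn\cdot\frac{\log_2\bigl(n/(rq)\bigr)}{8\log_2(en/q)} .
\end{equation}
If $r<n/(3q)$, then $\log_2\bigl(n/(rq)\bigr)>\log_2 3>4/3$, and the theorem follows.
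\end{proof}

The bound for arbitrary schemas in \cite[Corollary~3.9]{UU} has a smaller first term, but it has $6q$ in place of $q$ inside the logarithm. That form also follows from (\ref{count-eq}).

\begin{corollary}
\label{arbitrary-corr}
For all $1\le q\le n$ and $n\le m\le n^2$, there is a some-pairs problem with $m$ outputs that needs every input, such that every mapping schema solving it has replication rate at least
$$
\min\left(\frac{n}{18q},\ \frac{m}{n}\cdot\frac{1}{6\log_2\bigl(en/(6q)\bigr)}\right).
$$
\end{corollary}

\begin{proof}
Take the problem and the rate $r\ge1$ from the preceding proof. By Lemma~\ref{needed-lemma}, we may assume the problem needs every input. Suppose $r<n/(18q)$. Then $\log_2\bigl(n/(rq)\bigr)>4$. Also $en/q>18e>36$, so $\log_2(en/q)<2\log_2\bigl(en/(6q)\bigr)$. Putting these two estimates into (\ref{count-eq}) gives $r>m/\bigl(4n\log_2(en/(6q))\bigr)$, which is more than we need.
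\end{proof}

\section{Conclusions}
\label{conclusion-sect}
We proved the lower bound of \cite{UU} by comparing the number of cheap mapping schemas with the number of sequences of pairs that one schema can cover. The count applies whenever $1\le q\le n$ and $1\le m\le n^2$. For complete reducers it improves both constants, and with one merging step it gives the original constants for arbitrary reducers. Like the original proof, it shows that a hard problem exists without exhibiting one.

\end{document}
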